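# Bregman Surrogates without Majorization: Exact Global Rates and Step Size Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate algorithms are often run with steps so long that the surrogate no longer lies above the objective. This paper determines how far majorization may be violated when the geometry is arbitrary. If the added Bregman term lies between $-\theta$ and $r$ times the Bregman function of the surrogate, and $r+\theta<1$, a suitable error measure contracts by the factor $r+\theta$. This factor is exact. For proximal mirror descent on a loss that is $\mu$-strongly convex and $L$-smooth relative to the mirror map, the critical step size is therefore $\min\{2/L,\,1/(L-\mu)\}$. Any longer step can make exponentiated gradient descent fail, already in two variables. We also find the exact threshold for cycles of each period, and the order of the admissible over-relaxation for mirror maps with a given condition number.

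## 1. Introduction

Many estimation procedures replace a hard objective by a sequence of easier ones. Mirror descent, proximal gradient methods and the EM algorithm are familiar instances. Their usual theory asks each surrogate to majorize the objective. Practitioners often lengthen the steps beyond this point, encouraged by the fact that gradient descent tolerates almost twice the majorizing step.

She, Wang and Jin [12] built this freedom into their framework. To minimize $f$, they iterate
$$
\beta^{(t+1)}\in\arg\min_{\beta}\ g(\beta;\beta^{(t)}),\qquad g(\beta;\gamma)=f(\beta)+\Delta_\psi(\beta,\gamma), \tag{1}
$$
where $\Delta_\psi$ is a generalized Bregman function (GBF). The generator $\psi$ need not be convex, so $g$ may dip below $f$. We ask: **how far can a Bregman surrogate dip below the objective before global convergence is lost, and what is the rate until then?**

Consider mirror descent with mirror map $\varphi$ and step size $1/\rho$, applied to a loss $l$ satisfying
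$$
\mu D_\varphi\le\Delta_l\le L D_\varphi,\qquad 0\le\mu<L. \tag{2}
$$
Majorization is guaranteed for $\rho\ge L$. This range is well understood [2, 3, 5, 10], and $\rho=L$ gives the linear rate $1-\mu/L$ [10]. For Euclidean $\varphi$, distances contract by exactly $\max\{\rho-\mu,L-\rho\}/\rho$ in the worst case [14]. DC programming with a nonconvex subtracted part has likewise been analyzed under Euclidean curvature bounds [11].

Less is known for general $\varphi$ and $\rho<L$. Corollary 1 of [12] allows $\rho>L/2$, but it assumes the symmetrized bound $\Delta_l\le L\bar D_\varphi$. Condition (2) supplies that bound only with $2L$ in place of $L$. Bauschke, Bolte and Teboulle [2] allow $\rho>L/(1+\alpha)$, where $\alpha=\inf D_\varphi(\beta,\gamma)/D_\varphi(\gamma,\beta)$, but $\alpha=0$ for the entropy. The linear rates in [12, Proposition 2 and Theorem 5] carry a remainder proportional to $-\min_t\Delta_\psi(\beta^{(t+1)},\beta^{(t)})$, which is uncontrolled when $\psi$ is nonconvex. Recent papers treat adaptive Polyak steps [8] and dynamics at the edge of local stability [15]. We know of no earlier guarantee under (2) alone for a fixed step longer than $1/L$.

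We show that the exact global rate under (2), whenever it is at most one, is
$$
q(\rho)=\frac{\max\{\rho-\mu,\ L-\mu,\ L-\rho\}}{\rho}. \tag{3}
$$
The middle term has no Euclidean counterpart. For $\mu>0$, we have $q(\rho)<1$ exactly when
$$
\rho>\rho^*:=\max\{L/2,\ L-\mu\}. \tag{4}
$$
Thus every mirror map tolerates some violation of majorization. The full factor of two is available for all mirror maps if and only if $L\le2\mu$. The classical step $2/(L+\mu)$ is always safe when $L<3\mu$, and it can cycle when $L>3\mu$.

The upper bound rests on an error measure that compares the iterate with every point of the domain. It belongs to the family of lower-model gaps used in quadratic averaging [6] and in the dual view of mirror descent [1]. The new step is to apply it twice in each iteration, the second time to pay for the missing majorization. Our analysis of cycles uses averaging over cyclic shifts and convex interpolation, as in the Euclidean work [7, 13].

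Section 2 introduces the comparison condition, the error measure and some examples. Section 3 gives the computational and statistical bounds. Section 4 establishes sharpness, and Section 5 summarizes. Proofs are collected in the Appendix.

**Notation.** Following [12], $\Delta_\psi(\beta,\gamma)=\psi(\beta)-\psi(\gamma)-\delta\psi(\gamma;\beta-\gamma)$, where $\delta\psi$ is the one-sided directional derivative. For differentiable convex $\varphi$ we write $D_\varphi$ instead, and $\bar D_\varphi$ is its average over the two orders of the arguments. Let $D_2(\beta,\gamma)=\|\beta-\gamma\|_2^2/2$. Inequalities between GBFs hold for all arguments. The coordinate vectors are $e_j$, and
$$S_k(r)=1+r+\cdots+r^{k-1},\qquad S_0(r)=0.$$

## 2. Basics of nonmajorizing surrogates

### 2.1. A comparison condition and an error measure

The minimization in (1) is over a convex set $\mathcal D\subset\mathbb R^p$. We assume that $f$ is real-valued and directionally differentiable on $\mathcal D$, that $\psi$ is differentiable, and that the iterates exist. We also assume that $f$ has a minimizer $\beta^o$, and put $F=f-f(\beta^o)$.

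Up to an affine function, each surrogate equals $\phi=f+\psi$. Our condition is that, for some $r,\theta\ge0$, the functions $\phi$, $r\phi-\psi$ and $\psi+\theta\phi$ are convex. We record it in GBF form as
$$
\Delta_\phi\ge0,\qquad -\theta\Delta_\phi\le\Delta_\psi\le r\Delta_\phi. \tag{5}
$$
Majorization is the case $\theta=0$. Write $q=r+\theta$.

**Definition 1.** For $c>0$, let
$$
\mathcal E_c(\gamma)=\sup_{\beta\in\mathcal D}\{\Delta_\phi(\beta,\gamma)-cF(\beta)\}.
$$

This quantity is nonincreasing in $c$. Taking $\beta=\beta^o$ shows that it dominates the usual error $\Delta_\phi(\beta^o,\gamma)$.

**Lemma 1.** *Assume (5), and let $\gamma^+$ minimize $g(\cdot;\gamma)$. For all $\beta\in\mathcal D$,*
$$
\Delta_\phi(\beta,\gamma^+)\le F(\beta)-F(\gamma^+)+\Delta_\psi(\beta,\gamma)-\Delta_\psi(\gamma^+,\gamma). \tag{6}
$$
*Consequently, if $\mathcal E_c(\gamma)<\infty$, then*
$$
\mathcal E_{1+rc}(\gamma^+)+(1-\theta c)F(\gamma^+)\le q\,\mathcal E_c(\gamma). \tag{7}
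$$

Inequality (6) is the standard three-point inequality; see [4] and [12, Lemma A.2]. To iterate (7), we need both $1+rc\le c$ and $\theta c\le1$. When $r<1$, such a $c$ exists precisely if $r+\theta\le1$.

### 2.2. Examples

**Example 1 (Proximal mirror descent).** Let $f=l+P$, with $P$ convex and possibly nonsmooth. Let $l$ and the strictly convex $\varphi$ be differentiable and satisfy (2). Taking $\psi=\rho\varphi-l$ gives
$$
\beta^{(t+1)}=\arg\min_\beta\{\langle\nabla l(\beta^{(t)}),\beta\rangle+P(\beta)+\rho D_\varphi(\beta,\beta^{(t)})\}.
$$
Here $\phi=\rho\varphi+P$, and (5) holds with
$$
r=(1-\mu/\rho)_+,\qquad \theta=(L/\rho-1)_+. \tag{8}
$$
Their sum is (3). We always use these values of $r,\theta$ for mirror descent.

**Example 2 (Over-relaxed EM).** If the complete data follow an exponential family with cumulant function $\varphi$, EM is mirror descent with $\rho=1$ on the observed negative log-likelihood [9]. Stretching its update of the mean parameter by a factor $\omega$ gives $\rho=1/\omega$. Suppose the eigenvalues of the fraction of missing information lie in $[m_-,m_+]\subset[0,1)$ throughout the parameter space. Then $\mu=1-m_+$ and $L=1-m_-$, so (4) reads
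$$
\omega<\min\Big\{\frac2{1-m_-},\ \frac1{m_+-m_-}\Big\}.
$$
Linearization at the maximum likelihood estimate detects only the first bound.

**Example 3 (Entropy gain of a cyclic channel).** Let $\mathcal D$ be the open probability simplex in $\mathbb R^N$ and $\varphi(\beta)=\sum_j\beta_j\log\beta_j$, so that $D_\varphi$ is the KL divergence. With indices modulo $N$ and $0<\eta\le1/2$, define
$$
(W\beta)_j=(1-\eta)\beta_j+\eta\beta_{j-1},\qquad l(\beta)=L\varphi(\beta)-(L-\mu)\varphi(W\beta). \tag{9}
$$
The data processing inequality $0\le D_\varphi(W\beta,W\gamma)\le D_\varphi(\beta,\gamma)$ gives (2). By convexity and cyclic symmetry, the uniform distribution minimizes $l$. For $\mu=0$, the loss is $L$ times the entropy gained in one step of a lazy walk around a cycle.

## 3. Analysis of nonmajorizing algorithms

### 3.1. Computational accuracy

**Theorem 1.** *Assume (5) with $r<1$.*

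*(i) If $c\ge1/(1-r)$, $\theta c\le1$ and $\mathcal E_c(\beta^{(0)})<\infty$, then for all $T\ge1$,*
$$
\mathcal E_c(\beta^{(T)})+(1-\theta c)F(\beta^{(T)})\le(r+\theta)^T\,\mathcal E_c(\beta^{(0)}).
$$

*(ii) If $r+\theta<1$ and $\{F\le1\}$ is bounded, then from every starting point,*
$$
F(\beta^{(T)})+\Delta_\phi(\beta^o,\beta^{(T)})=O\big((r+\theta)^T\big).
$$

The condition can also be expressed through the objective. If $-m\Delta_f\le\Delta_\psi\le M\Delta_f$ with $f$ convex, $M\ge0$ and $0\le m<1$, then we may take $r=M/(1+M)$ and $\theta=m/(1-m)$. The requirement $r+\theta<1$ becomes
$$m<\frac1{M+2}.$$
The more a surrogate may overestimate the objective in some places, the less it may underestimate it in others.

For mirror descent, one error measure serves the whole range of step sizes. Let
$$
\nu=\min\{\mu,L/2\}=L-\rho^*,\qquad \mathcal G(\gamma)=\sup_{\beta\in\mathcal D}\{\nu D_\varphi(\beta,\gamma)-F(\beta)\}.
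$$

**Corollary 1.** *In Example 1, let $\mu>0$ and $\mathcal G(\beta^{(0)})<\infty$. For any sequence of inverse step sizes $\rho_t\ge\rho^*$,*
$$
\nu D_\varphi(\beta^o,\beta^{(T)})\le\mathcal G(\beta^{(T)})\le\mathcal G(\beta^{(0)})\prod_{t<T}q(\rho_t). \tag{10}
$$

On the simplex with the entropy, $\mathcal G(\gamma)\le\nu\max_j\log(1/\gamma_j)$, so the finiteness assumption is automatic.

**Remark 1 (Origin of the threshold).** Suppose $\mathcal D$ is open, $\phi$ is differentiable and $r<1$. Then $\nabla\phi(\beta^{(t+1)})=\nabla\psi(\beta^{(t)})$. Telescoping this relation shows that, up to an additive constant,
$$
\begin{aligned}
g(\beta;\beta^{(t)})={}&\{1-\theta S_t(r)\}f(\beta)+\Delta_{\psi+\theta\phi}(\beta,\beta^{(t)})\\
&+\theta\sum_{k=1}^t r^{k-1}\Delta_{r\phi-\psi}(\beta,\beta^{(t-k)})-\theta r^t\Delta_\phi(\beta,\beta^{(0)}).
\end{aligned}
$$
Apart from the last, geometrically vanishing term, the surrogate is a multiple of $f$ plus *nonnegative* GBFs anchored at past iterates. The multiple tends to $(1-q)/(1-r)$, which changes sign at $q=1$.

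### 3.2. Statistical accuracy

Because $\mathcal G$ controls the divergence from every reference point, it also controls the divergence from a statistical truth $\beta^*\in\mathcal D$. In the spirit of [12], call $\epsilon=-\nabla l(\beta^*)$ the effective noise.

**Corollary 2.** *Under the assumptions of Corollary 1,*
$$
\nu D_\varphi(\beta^*,\beta^{(T)})\le\mathcal G(\beta^{(0)})\prod_{t<T}q(\rho_t)+\sup_\beta\{\langle\epsilon,\beta-\beta^*\rangle-\mu D_\varphi(\beta,\beta^*)+P(\beta^*)-P(\beta)\}.
$$
*If $D_\varphi\ge D_2$, $P=\lambda\|\cdot\|_1$ and $\|\epsilon\|_\infty\le\lambda$, the supremum is at most $2\lambda^2\|\beta^*\|_0/\mu$.*

The statistical term does not depend on the step sizes. In particular, it does not deteriorate as $\rho$ approaches $\rho^*$.

## 4. Sharpness of the rate and the step size limit

All examples in this section are instances of mirror descent with $P=0$ and constant $\rho$.

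### 4.1. The entropy is a worst case

**Theorem 2.** *Let $\varphi$ be the entropy on the open simplex in $\mathbb R^N$.*

*(i) Let $\mu>0$. Given $\rho>0$, $T\ge1$ and $\delta\in(0,1)$, there are $N$, a loss satisfying (2), and a starting point such that*
$$
\nu D_\varphi(\beta^o,\beta^{(T)})\ge(1-\delta)\,q(\rho)^T\,\mathcal G(\beta^{(0)})>0.
$$

*(ii) Let $\mu<\rho<L$ and $\theta S_{N-1}(r)>1$. For the loss (9) with any sufficiently small $\eta$, there is a nonempty open set of starting points from which*
$$l(\beta^{(t)})\longrightarrow\sup_{\mathcal D}l.$$

Part (i) shows that (10) is exact at every horizon for constant steps, including its leading constant. Since $\mathcal G(\beta^{(0)})\ge\nu D_\varphi(\beta^o,\beta^{(0)})$, the same lower bound holds for the ratio of the final to the initial KL error. In particular, the step with the best worst-case rate is $1/L$.

In part (ii), the algorithm *maximizes* the convex function it is meant to minimize. For $\mu=0$, this happens for every step larger than $N/\{(N-1)L\}$.

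### 4.2. Cycles in two variables

The dimension in Theorem 2(ii) grows as $\rho$ approaches $L-\mu$. High dimension is not needed, however. Call a function $h\in C^2(I)$ on an interval $I=(0,x_{\max})$, $x_{\max}\le\infty$, *entropy-like* if
$$
h''>0,\qquad h(0+)\text{ is finite},\qquad h'(0+)=-\infty,\qquad \lim_{x\downarrow0}\frac{h'(x)^2}{h''(x)}=0.
$$
Examples are $x\log x-x$, the negative binary entropy, $-\sqrt{x(1-x)}$, and $-x^a$ for $0<a<1$.

**Theorem 3.** *Let $N\ge2$.*

*(i) Assume (5) with $\phi$ strictly convex. If $\theta S_{N-1}(r)<1$, then (1) has no nonconstant orbit of period $N$, in any dimension.*

*(ii) Let $\varphi(x,y)=h(x)+h(y)$ on $I^2$, with $h$ entropy-like. If $\mu<\rho<L$ and $\theta S_{N-1}(r)>1$, there is a strictly convex $C^2$ loss that satisfies (2), attains its minimum, and for which mirror descent has an attracting cycle of minimal period $N$.*

It follows that $\rho^*$ is the exact threshold for exponentiated gradient descent on $(0,\infty)^p$, with $h(x)=x\log x-x$, in every dimension $p\ge2$. Convergence for $\rho>\rho^*$ is Theorem 1(ii) if $\mu>0$, and is classical if $\mu=0$. If $\rho<L/2$, the loss $L\varphi$ gives divergent iterates. If $L/2\le\rho<L-\mu$, Theorem 3(ii) applies for large $N$, and further coordinates can be added separably.

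Two variables are necessary. In one variable, the map $\varphi'(\beta^{(t)})\mapsto\varphi'(\beta^{(t+1)})$ has difference quotients in $[1-L/\rho,\,1-\mu/\rho]$. It is therefore a contraction whenever $\mu>0$ and $\rho>L/2$.

For $\mu=0$, the thresholds for periods $2,3,4,\dots$ are the step sizes
$$
\frac2L,\quad\frac3{2L},\quad\frac4{3L},\quad\dots
$$
As the step increases past $1/L$, long cycles become possible first, while the minimizer is still locally stable.

### 4.3. Well-conditioned mirror maps

Failure does not require a singular mirror map either.

**Theorem 4.** *Let $\mathcal D=\mathbb R^p$ and $\rho=L/(1+\theta)$ with $0<\theta\le1$. Consider pairs $(\varphi,l)$ satisfying (2) and $D_2\le D_\varphi\le\kappa D_2$.*

*(i) If $\theta<\max\{\mu/L,\ \kappa^{-1/2}\}$, then $F(\beta^{(t)})\to0$ for every such pair and every starting point.*

*(ii) If $\theta\ge\max\{40\mu/L,\ 230\,\kappa^{-1/2}\}$, some such pair in dimension $p\le10/\theta$ has a nonconstant periodic orbit.*

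The term $\kappa^{-1/2}$ in (i) comes from the descent argument of [2, 12], and the term $\mu/L$ comes from Theorem 1. Part (ii) shows that these two mechanisms account for all admissible over-relaxation, up to an absolute constant.

## 5. Summary

Under the comparison condition (5), the global rate of a Bregman surrogate is the sum $r+\theta$, whereas linearization suggests $\max\{r,\theta\}$. For mirror descent this extends the guaranteed step sizes from $1/L$ to anything below $\min\{2/L,1/(L-\mu)\}$. The entropy attains both the rate and the limit. The rate is a uniform one, and an individual smooth problem may converge faster near its minimizer.

We have not settled convergence at the endpoint $\rho=L-\mu$ when $0<\mu<L/2$. There $\mathcal G$ is nonincreasing and cycles are excluded. The best constants in Theorem 4 and the case of a nondifferentiable $\psi$ also remain open.

## Appendix A. Proofs

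### A.1. Proof of Lemma 1

The function $g(\cdot;\gamma)$ differs from $\phi$ by an affine function, and its directional derivatives at $\gamma^+$ are nonnegative in feasible directions. Hence
$$g(\beta;\gamma)-g(\gamma^+;\gamma)\ge\Delta_\phi(\beta,\gamma^+),$$
which is (6). By (5) and Definition 1,
$$
\Delta_\psi(\beta,\gamma)\le r\{cF(\beta)+\mathcal E_c(\gamma)\},\qquad
-\Delta_\psi(\gamma^+,\gamma)\le\theta\{cF(\gamma^+)+\mathcal E_c(\gamma)\}.
$$
Substitute both bounds into (6), subtract $(1+rc)F(\beta)$, and take the supremum over $\beta$. ∎

### A.2. Proof of Theorem 1

(i) Since $1+rc\le c$, we have $\mathcal E_c\le\mathcal E_{1+rc}$. Since $1-\theta c\ge0$, inequality (7) can be iterated.

(ii) We first show that $\mathcal E_{c_1}(\beta^{(1)})<\infty$ for some $c_1$. The function $f=(1-r)\phi+(r\phi-\psi)$ is convex, and $\Delta_f\ge(1-r)\Delta_\phi$. Convexity and boundedness of $\{F\le1\}$ give $\|\beta-\beta^o\|_2\le C\{1+F(\beta)\}$ for some $C$. The optimality of $\beta^{(1)}$ gives
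$$
\delta f(\beta^{(1)};\beta-\beta^{(1)})\ge\langle\nabla\psi(\beta^{(0)})-\nabla\psi(\beta^{(1)}),\,\beta-\beta^{(1)}\rangle.
$$
Therefore $(1-r)\Delta_\phi(\beta,\beta^{(1)})\le\Delta_f(\beta,\beta^{(1)})\le C'\{1+F(\beta)\}$, as required.

Let $c_{t+1}=1+rc_t$. By (7), $\mathcal E_{c_t}(\beta^{(t)})$ is finite for all $t\ge1$, and $c_t\to1/(1-r)$. Since $q<1$, we can choose $c>1/(1-r)$ with $\theta c<1$. Then $c_{t_0}\le c$ for some $t_0$, so $\mathcal E_c(\beta^{(t_0)})<\infty$. Apply (i) from time $t_0$. ∎

### A.3. Proofs of Corollaries 1 and 2

Fix one step with $\rho\ge\rho^*$. We have $\Delta_\phi\ge\rho D_\varphi$ and $-\theta\rho D_\varphi\le\Delta_\psi\le r\rho D_\varphi$. Thus (6) gives
$$
D_\varphi(\beta,\gamma^+)\le\frac{F(\beta)-F(\gamma^+)}\rho+rD_\varphi(\beta,\gamma)+\theta D_\varphi(\gamma^+,\gamma). \tag{11}
$$
This inequality holds for every $\rho>0$. Multiply it by $\nu$ and use $\nu D_\varphi(\cdot,\gamma)\le F+\mathcal G(\gamma)$ twice:
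$$
\nu D_\varphi(\beta,\gamma^+)\le(\nu/\rho+r)F(\beta)-(\nu/\rho-\theta)F(\gamma^+)+q\,\mathcal G(\gamma).
$$
Now $\nu\le\min\{\mu,\rho\}$ gives $\nu/\rho+r\le1$, and $\nu\ge L-\rho$ gives $\nu/\rho\ge\theta$. Hence $\mathcal G(\gamma^+)\le q\,\mathcal G(\gamma)$, proving Corollary 1.

Next, $\nu D_\varphi(\beta^*,\beta^{(T)})\le\mathcal G(\beta^{(T)})+F(\beta^*)$. By (2),
$$l(\beta^*)-l(\beta)\le\langle\epsilon,\beta-\beta^*\rangle-\mu D_\varphi(\beta,\beta^*),$$
so $F(\beta^*)$ is at most the supremum in Corollary 2. In the $\ell_1$ case, the expression being maximized is at most $2\lambda\|\beta^*\|_0^{1/2}s-\mu s^2/2$, where $s=\|\beta-\beta^*\|_2$. Maximizing over $s$ finishes the proof. ∎

### A.4. Proof of Theorem 2

First let $\mu\le\rho\le L$ and take the loss (9). We can write $\beta^{(t)}_j\propto\exp(v_j^{(t)})$, where
$$
v^{(t+1)}=-\theta v^{(t)}+qW^\top\log(We^{v^{(t)}})
$$
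with componentwise logarithms and exponentials.

Put $\operatorname{osc}v=\max_jv_j-\min_jv_j$. The number $\log(We^v)_j$ lies in $[\min v,\max v]$ and is within $\log(1/\eta)$ of $\max\{v_j,v_{j-1}\}$. Also $(W^\top y)_j=(1-\eta)y_j+\eta y_{j+1}$. Hence, with
$$(\mathcal Tv)_j=rv_j+q(v_{j-1}-v_j)_+,$$
we obtain
$$
\|v^{(t+1)}-\mathcal Tv^{(t)}\|_\infty\le q\{\eta\operatorname{osc}v^{(t)}+\log(1/\eta)\}. \tag{12}
$$

(i) Fix $N\ge T+2$. Take $v^{(0)}=Re_0$ and $\eta=1/R$, and let $R\to\infty$. The map $\mathcal T$ is continuous and positively homogeneous, so (12) gives $v^{(t)}/R\to w^{(t)}:=\mathcal T^te_0$ for each $t\le T$. Since $q\ge r$, induction shows that
$$
w^{(t)}_j=q^jr^{t-j}\quad(0\le j\le t),\qquad w_j^{(t)}=0\quad(t<j<N).
$$
Thus $w^{(T)}$ is nonnegative, has maximum $q^T$, and has at most $T+1$ nonzero entries.

The other ranges of $\rho$ are simpler. For $\rho>L$, use $l=\mu\varphi$ and $v^{(0)}=Re_0$. For $\rho<\mu$, use $l=L\varphi$ and $v^{(0)}=(-1)^TRe_0$. In both cases $v^{(T)}/R=q^Te_0$, which has the same three properties.

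In every case $\beta^o$ is uniform, and
$$D_\varphi(\beta^o,\beta^{(T)})=\log\Big(\frac1N\sum_je^{v^{(T)}_j}\Big)-\frac1N\sum_jv^{(T)}_j.$$
Therefore
$$
\lim_{R\to\infty}\frac{D_\varphi(\beta^o,\beta^{(T)})}R\ge q^T\Big(1-\frac{T+1}N\Big).
$$
On the other hand, $0<\mathcal G(\beta^{(0)})\le\nu(R+\log N)$. Choose $N$ large, and then $R$ large.

(ii) At time $t$, define
$$
d_i=v^{(t)}_{t-i+1}-v^{(t)}_{t-i}\quad(1\le i<N),\qquad s=\sum_id_i,\qquad V=\sum_iS_{N-i}(r)\,d_i.
$$
A superscript $+$ denotes the same quantities at time $t+1$. Let $k_i=\theta r^{i-1}/(4q)^i$. We claim that, for small $\eta$, the conditions
$$
d_i\ge k_is>0\quad(1\le i<N),\qquad V\ge N\eta^{-1}\log(1/\eta) \tag{13}
$$
persist. They define a set with nonempty interior, because $\sum_ik_i<1$.

Assume (13). Then $v^{(t)}_t>v^{(t)}_{t-1}>\dots>v^{(t)}_{t-N+1}$. Hence $s=\operatorname{osc}v^{(t)}$, and the positive part in $\mathcal T$ is active only at $j=t+1$. Since $s\le V\le Ns$, the right side of (12) is at most $2q\eta s$. It follows that
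$$
|d_1^+-\theta s|\le4q\eta s,\qquad|d_{i+1}^+-rd_i|\le4q\eta s\quad(1\le i\le N-2).
$$
For $\eta$ small in terms of $r,\theta,N$, these bounds imply
$$s^+\le2qs,\qquad d_1^+\ge\theta s/2,\qquad d^+_{i+1}\ge rk_is/2.$$
Hence $d_i^+\ge k_is^+>0$. Using $rS_{k-1}(r)=S_k(r)-1$, we also get
$$
V^+\ge V+\{\theta S_{N-1}(r)-1-4qN^2\eta\}\,s.
$$
The coefficient of $s$ is positive for small $\eta$. This proves the claim and shows that $V$ grows geometrically.

Consequently $d_1\to\infty$, so $\beta^{(t)}-e_t\to0$. The loss extends continuously to the closed simplex. By convexity and cyclic symmetry, it attains its maximum at every vertex. ∎

### A.5. Proof of Theorem 3

(i) For an orbit of period $N$, let
$$U_k=\frac1N\sum_{t=0}^{N-1}\Delta_\phi(\beta^{(t)},\beta^{(t+k)}).$$
Apply (6) with $\beta=\beta^{(t)}$ and $\gamma=\beta^{(t+k)}$, use (5), and average over $t$. The values of $F$ cancel, leaving
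$$
U_{k+1}\le rU_k+\theta U_{N-1}.
$$
Since $U_0=0$, we obtain $U_{N-1}\le\theta S_{N-1}(r)U_{N-1}$, so $U_{N-1}=0$. By strict convexity, the orbit is constant.

(ii) In the construction, $x$ drifts toward the boundary for $N-1$ steps while $y$ counts the steps. When the count is complete, the curvature in $x$ increases, and one overshoot returns $x$ to its initial value. That return restarts the count.

*Parameters.* Choose $a\in(0,r)$ such that $S:=S_{N-1}(a)>1/\theta$. Choose $m>0$ with $a+m<r$ and $1/S+2m<\theta$. Fix $x_0\in I$. Subtracting a linear function from $h$ changes neither $D_\varphi$ nor the hypotheses, so assume $h'(x_0)=0$.

Fix $\omega\in C_c^\infty(I^2)$ with $\omega(x,y)=y$ on an open neighborhood of $(x_0,x_0)$. For small $\eta>0$, define distinct points $y_1,\dots,y_N$ by
$$
h'(y_t)=\frac{\eta a^{t-1}}{1-a^N},
$$
and put $y_0=y_N$. We take $\eta$ small enough that $(x_0,y_0)$ lies in that neighborhood. Choose $\xi\in C_c^\infty(I)$ with values in $[0,1]$, equal to one near $y_{N-1}$, and equal to zero near $x_0$ and near the other $y_t$.

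For $0<\delta<x_0$, let $\zeta:I\to[0,1]$ be continuous, equal to one on $(0,\delta/2]$ and to zero from $\delta$ on. Let $G$ solve $G''=\zeta h''$ and vanish for $x\ge\delta$. For $x<\delta$,
$$
|G'(x)|\le|h'(x)|,\qquad 0\le G(x)\le h(0+)-h(\delta).
$$
Since $h$ is entropy-like,
$$
\sup G+\sup\frac{|G'|}{\sqrt{h''}}\longrightarrow0\qquad\text{as }\delta\to0. \tag{14}
$$

*The loss.* For $M>0$ and $0\le K\le a+1/S+m$, set
$$
\chi(x,y)=a\varphi(x,y)-Mx+\eta\,\omega(x,y)-K\xi(y)G(x),\qquad l=\rho(\varphi-\chi).
$$
Then
$$
(\nabla^2\varphi)^{-1/2}\,\nabla^2\chi\,(\nabla^2\varphi)^{-1/2}=\operatorname{diag}\big(a-K\xi(y)\zeta(x),\ a\big)+E.
$$
The contribution of $\omega$ to $E$ is uniformly $O(\eta)$. The remaining entries of $E$ are
$$-\frac{K\xi'(y)G'(x)}{\sqrt{h''(x)h''(y)}}\quad\text{(off the diagonal)},\qquad-\frac{K\xi''(y)G(x)}{h''(y)}\quad\text{(in position }(2,2)).$$
For fixed $\xi$, these tend to zero uniformly by (14).

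Choose $\eta$, then $\xi$, then $\delta$, so that $\|E\|_2\le m$ for all admissible $K$ and $\omega$ vanishes for $x\le\delta$. The eigenvalues of the normalized Hessian then lie in $[-1/S-2m,\,a+m]\subset(-\theta,r)$. Thus $l$ is strictly convex and satisfies (2), for every $M$.

*The cycle.* The iteration is $\nabla\varphi(\beta^{(t+1)})=\nabla\chi(\beta^{(t)})$. Define $x_t$ by $h'(x_t)=-MS_t(a)$ for $0\le t<N$. For large $M$, we have $x_t<\delta/2$ whenever $t\ge1$. Since $G'-h'$ is constant on $(0,\delta/2]$,
$$
K:=-\frac{MS_N(a)}{G'(x_{N-1})}\longrightarrow\frac{S_N(a)}{S_{N-1}(a)}=a+\frac1S\qquad\text{as }M\to\infty.
$$
So this $K$ is admissible for large $M$. At $(x_t,y_t)$,
$$
\partial_x\chi=-MS_{t+1}(a)-KG'(x_t)\,1_{\{t=N-1\}},\qquad\partial_y\chi=ah'(y_t)+\eta\,1_{\{t=0\}}.
$$
These equal $h'(x_{t+1})$ and $h'(y_{t+1})$, with indices modulo $N$. We have obtained a cycle of minimal period $N$.

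In the coordinates $(h'(x),h'(y))$, the Jacobian of the $N$-step map at the cycle is
$$\operatorname{diag}\big(a^{N-1}(a-K),\ a^N\big).$$
Both entries have modulus less than one for large $M$, because $|a-K|\to1/S\le1$. The cycle is therefore attracting. Finally, the point with $h'(x)=-M/(1-a)$ and $y=x_0$ is stationary for $l$, so it is the minimizer. ∎

### A.6. Proof of Theorem 4

(i) If $\theta<\mu/L$, then $\rho>L^2/(L+\mu)\ge\rho^*$, and Theorem 1(ii) applies.

Suppose instead that $\theta<\kappa^{-1/2}$. For $\beta\ne\gamma$, let $w(s)$ be the second derivative of $\varphi(\gamma+s(\beta-\gamma))/\|\beta-\gamma\|_2^2$. It lies in $[1,\kappa]$ almost everywhere. With $\tau=1/(1+\sqrt\kappa)$,
$$
\frac{(1-\tau)D_\varphi(\gamma,\beta)-\tau D_\varphi(\beta,\gamma)}{\|\beta-\gamma\|_2^2}=\int_0^1(s-\tau)w(s)\,ds\ge\frac{(1-\tau)^2-\kappa\tau^2}2=0.
$$
Hence $D_\varphi(\gamma,\beta)\ge\kappa^{-1/2}D_\varphi(\beta,\gamma)$. Taking $\beta=\gamma=\beta^{(t)}$ in (11) and summing shows that $\sum_tD_\varphi(\beta^{(t+1)},\beta^{(t)})<\infty$. Taking $\beta=\beta^o$ in (11) then gives $\sum_tF(\beta^{(t)})<\infty$.

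(ii) Let $N=\lceil8/\theta\rceil+1\le10/\theta$. Since $1-r\le2\mu/L\le\theta/20$, we have $(1-r)N\le1/2$. Thus $r^k\ge1/2$ for $k\le N$, and $1\le q\le2$.

*Two periodic sequences.* Put $u_0=b_0=0$ and $b_k=1/4$ for $1\le k\le N-2$. Define
$$
u_{k+1}=ru_k-qb_k+1, \tag{15}
$$
taking $b_{N-1}=(ru_{N-1}+1)/q$ so that $u_N=0$. Set $a_k=u_k-b_k$, and extend the sequences with period $N$.

For $1\le k<N$, we have $u_k=r^{k-1}+(1-q/4)S_{k-1}(r)\in[(k+1)/4,\ k]$. Consequently all $a_k,b_k$ lie in $[0,N]$, and
$$
a_k\ge\frac k4\quad(1\le k\le N-2),\qquad a_{N-1}=\frac{\theta u_{N-1}-1}q\ge\frac12,\qquad b_{N-1}\ge\frac12.
$$
We claim that each sequence $z\in\{a,b\}$ satisfies
$$
z_k\ge\frac14,\qquad\sum_{i=0}^{N-1}(z_{i+k}-z_i)^2\le32N^2z_k\qquad(1\le k<N). \tag{16}
$$
For $b$, the sum is at most $4\sum_ib_i^2\le8N^2$. For $a$, all increments have modulus at most one, except possibly the two adjacent to index $N-1$. When $k\le N-2$, at most $k+1$ windows of length $k$ contain one of these two increments. The sum is therefore at most
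$$(k+1)N^2+Nk^2\le3kN^2\le12N^2a_k.$$
The sum for $k=N-1$ equals the sum for $k=1$. This proves (16).

*Interpolation.* We use the following result [13, Theorem 4]. Given finitely many triples $(x_i,g_i,f_i)$, there is a convex function with $\Lambda$-Lipschitz gradient, having value $f_i$ and gradient $g_i$ at $x_i$, if and only if
$$
f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\frac{\|g_i-g_j\|_2^2}{2\Lambda}\qquad\text{for all }i,j.
$$
For $z\in\{a,b\}$, take $x_t=e_t\in\mathbb R^N$, $f_t=0$ and $g_t=-\sum_jz_{t-j}e_j-e_t/8$. For $j\ne t$, (16) gives
$$
-\langle g_t,e_j-e_t\rangle=z_{t-j}-\frac18\ge\frac{z_{t-j}}2,\qquad\|g_t-g_j\|_2^2\le65N^2z_{t-j}.
$$
The result therefore applies with $\Lambda=65N^2$. Adding $\|\cdot\|_2^2/16$ to the interpolant yields a function $\varphi_z$ with
$$
\nabla\varphi_z(e_t)=-\sum_jz_{t-j}e_j,\qquad\tfrac18D_2\le D_{\varphi_z}\le\big(65N^2+\tfrac18\big)D_2.
$$

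Now set
$$
\varphi=4(\varphi_a+\varphi_b),\qquad l(\beta)=4\Big\{\mu\varphi_a(\beta)+L\varphi_b(\beta)+\rho\sum_j\beta_j\Big\}.
$$
Then (2) holds, $l$ is strongly convex, and $D_2\le D_\varphi\le(520N^2+1)D_2\le\kappa D_2$. By (15), the $j$th coordinate of $\nabla\varphi(e_t)-\nabla l(e_t)/\rho$ is
$$
-4(ra_{t-j}-\theta b_{t-j}+1)=-4u_{t+1-j}.
$$
This is the $j$th coordinate of $\nabla\varphi(e_{t+1})$. Hence mirror descent cycles through $e_0,\dots,e_{N-1}$. ∎
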